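\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amssymb,mathtools,enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\cvstable}{\xrightarrow[n\to\infty]{\text{stably}}}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label={\textnormal{(\roman*)}},noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{data}{Data}
\theoremstyle{remark}
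\newtheorem{remark}{Remark}

\begin{document}

\title{Maximum likelihood estimator\\ for skew Brownian motion observed with noise:\\ the convergence rate at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact maximum likelihood estimator (MLE) of the skewness of a Skew Brownian Motion (SBM) sampled $n$ times per unit of time, when each observation carries an independent error of size $\tau_n\geq0$. The errors have any law with finite variance and finite Fisher information. For every sequence $\tau_n=o(\sqrt n)$, we prove that the MLE is asymptotically mixed normal and efficient, with rate $\min\{n^{1/4},n^{1/8}\tau_n^{-1/4}\}$. Outside this range, no consistent estimator exists. The case $\tau_n=0$ is the theorem of Lejay and Mazzonetto, while a noise of fixed size gives the rate $n^{1/8}$. When the noise dominates the increments, the limit depends on the errors only through their Fisher information, and we compute it explicitly at zero skewness.
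\end{abstract}

The Skew Brownian motion (SBM) is the simplest model of diffusion through a semi-permeable barrier. Each of its excursions from $0$ is positive with probability $(1+\theta)/2$, where $\theta\in[-1,1]$ is the \emph{skewness parameter} \cite{walsh,harrison,lejay_sbm}. When the path is sampled with step $1/n$, the information on $\theta$ comes from the points at distance of order $n^{-1/2}$ from the barrier. Even a small measurement error hides the side on which these points lie.

For exact observations, the Maximum Likelihood Estimator (MLE) $\theta_n$ is well understood. Lejay, Mordecki and Torres found its limit law for $\theta=0$ in \cite{lejay2014} and proved its consistency in \cite{lejay2019}. Lejay and Mazzonetto \cite[Theorem~1]{lm} then showed that for any $\theta\in(-1,1)$,
\begin{equation}\label{eq:lm}
 n^{1/4}(\theta_n-\theta)\cvstable \mathsf{s}(\theta)\frac{H}{\sqrt{L_T}}.
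\end{equation}
Here $\mathsf s(\theta)$ is a constant, $L$ is the symmetric local time at $0$, and $H$ is an independent standard Gaussian variable. Their proof uses the explicit form of the score and the Central Limit Theorem of \cite{mazzonetto}, which extends that of \cite{jacod98}. Related problems have been treated since, such as sticky thresholds \cite{am} and the location of the threshold of an oscillating Brownian motion \cite{br}, again from exact observations.

Measurement errors have mostly been studied for the volatility, whose rate drops from $n^{1/2}$ to $n^{1/4}$, as shown by Gloter and Jacod \cite{gj}. We know of no earlier result on the skewness. With errors, the data are not Markov and the score is no longer a sum of explicit terms. The classical theory of hidden Markov models \cite{brr,dmr} does not apply, since the hidden chain is null recurrent and the model changes with $n$.

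In this article, we first extend \eqref{eq:lm} to observations $X_{i/n}+\tau_n\xi_i$, for all the noise levels $\tau_n$ at which consistent estimation is possible. For instance, with Gaussian errors of fixed variance $\tau^2>0$,
\begin{equation*}
 n^{1/8}(\theta_n-\theta)\cvstable \frac{\tau^{1/4}H}{\sqrt{I_\infty(\theta)L_T}},
 \qquad\text{where }
 I_\infty(0)=\frac1{2\sqrt{2\pi}}\int_0^\infty\frac{\vd t}{(t+e^{-t})^{3/2}}.
\end{equation*}

Second, we prove that the model is locally asymptotically mixed normal (LAMN). Hence neither the rate nor the constant can be improved by another estimator.

The proof compares the data with a richer experiment in which some exact positions are revealed. Comparisons of this type are used in \cite{gj}, and the transfer of a likelihood expansion by conditioning goes back to \cite{ly}. We also build on the view, found in \cite{lejay2019}, of the signs of the excursions as missing data. Our main task is to show, uniformly in the noise level, that sparse exact positions bring a negligible share of the information.

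\bigskip
\textbf{Outline.} The theorems are stated in Section~\ref{sec:main}. In Section~\ref{sec:score}, we approximate the score by that of the richer experiment. The constants are identified in Section~\ref{sec:coef}, and the theorems are proved in Section~\ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}

Under $\PP_{\theta,x}$, the process $X$ is the unique strong solution \cite{harrison} of
\[ X_t=x+B_t+\theta L_t, \]
where $B$ is a Brownian motion and $L$ is the symmetric local time of $X$ at $0$. We write $\PP_\theta:=\PP_{\theta,0}$. With $g_t$ the centered Gaussian density of variance $t$, the transition density and the invariant density are \cite{walsh,lejay_sbm}
\[
 p_\theta(t,x,y)=g_t(y-x)+\theta\sgn(y)g_t(|x|+|y|),\qquad \mu_\theta(x)=1+\theta\sgn(x).
\]
We set $\mu_\theta(\phi):=\int\phi(x)\mu_\theta(x)\vd x$.

\begin{data}\label{data}
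For a fixed $T>0$ and $X_0=0$, we observe
\[ Y_i=X_{i/n}+\tau_n\xi_i,\qquad i=1,\dotsc,\lfloor nT\rfloor. \]
The $\xi_i$ are i.i.d., independent of $X$ and centered, with finite variance. Their density $q$ is absolutely continuous and $\int (q')^2/q=1$. Both $q$ and $\tau_n\geq0$ are known. We set $\rho_n:=\tau_n\sqrt n$.
\end{data}

\begin{remark}
Any finite Fisher information can be brought to $1$ by changing $\tau_n$. For Gaussian errors, $\tau_n$ is the standard deviation.
\end{remark}

For $\tau_n>0$, the \emph{likelihood} is, with $x_0=0$,
\[
 \Lambda_n(\theta):=\int\prod_{i=1}^{\lfloor nT\rfloor}p_\theta\Bigl(\frac1n,x_{i-1},x_i\Bigr)\frac1{\tau_n}q\Bigl(\frac{Y_i-x_i}{\tau_n}\Bigr)\vd x_i .
\]
For $\tau_n=0$, it is $\prod_ip_\theta(1/n,Y_{i-1},Y_i)$ with $Y_0=0$. In both cases $\Lambda_n$ is a polynomial, positive on $(-1,1)$. The MLE $\theta_n$ is any measurable maximizer of $\Lambda_n$ over $[-1,1]$.

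\subsection{Asymptotic mixed normality of the MLE}

Let $\mathcal I_n(\theta,\rho)$ be the Fisher information on $\theta$ of the vector $(X_i+\rho\xi_i)_{1\leq i\leq n}$ under $\PP_\theta$. Our first statement defines the information per unit of local time. Recall that $\EE_\theta L_n=\sqrt{2n/\pi}$.

\begin{proposition}\label{prop:I}
Let $\theta\in(-1,1)$.
\begin{enumerate}
\item For any $\rho\geq0$, the limit $I(\theta,\rho):=\lim_n\mathcal I_n(\theta,\rho)/\sqrt{2n/\pi}$ exists in $(0,\infty)$. It is continuous in $\rho\in[0,\infty)$, and
\[ I(\theta,0)=\iint\mu_\theta(x)\frac{(\partial_\theta p_\theta(1,x,y))^2}{p_\theta(1,x,y)}\vd x\vd y, \]
which is the constant $\mathsf s(\theta)^{-2}$ of \eqref{eq:lm}.
\item The limit $I_\infty(\theta):=\lim_{\rho\to\infty}\sqrt\rho\,I(\theta,\rho)$ exists in $(0,\infty)$ and does not depend on $q$.
\item $\displaystyle I_\infty(0)=\frac1{2\sqrt{2\pi}}\int_0^\infty(t+e^{-t})^{-3/2}\vd t\approx0.54$.
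\end{enumerate}
\end{proposition}

The rate of convergence is
\[ r_n:=n^{1/4}\sqrt{I(\theta,\rho_n)}\asymp\Bigl(\frac{n}{1+\tau_n\sqrt n}\Bigr)^{1/4}. \]
Stable convergence is always relative to $\sigma(X)$, and $H\sim\mathcal N(0,1)$ is independent of $X$.

\begin{theorem}[Asymptotic mixed normality at every noise level]\label{thm:main}
Let $\theta\in(-1,1)$ and $\tau_n=o(\sqrt n)$. Under $\PP_\theta$,
\[ r_n(\theta_n-\theta)\cvstable\frac{H}{\sqrt{L_T}}. \]
In particular,
\begin{align*}
 n^{1/4}(\theta_n-\theta)&\cvstable\frac{H}{\sqrt{I(\theta,\rho)L_T}}&&\text{if }\rho_n\to\rho\in[0,\infty),\\
 n^{1/8}\tau_n^{-1/4}(\theta_n-\theta)&\cvstable\frac{H}{\sqrt{I_\infty(\theta)L_T}}&&\text{if }\rho_n\to\infty.
\end{align*}
\end{theorem}

For $\tau_n=0$ this is \eqref{eq:lm}, which therefore persists as long as $\tau_n=o(n^{-1/2})$.

The rate has a simple interpretation. During a time $h$, the process moves by $\sqrt h$, while the average of $nh$ errors has size $\tau_n/\sqrt{nh}$. The sign of an excursion can thus be read when its length exceeds $h=\max\{1/n,\tau_n/\sqrt n\}$. The number of such excursions is of order $L_T/\sqrt h$.

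\begin{remark}[Unknown drift]
Stable convergence is preserved by a change of measure with a $\sigma(X)$-measurable density. By the Girsanov theorem, Theorem~\ref{thm:main} holds for the same estimator when $X$ has in addition an unknown bounded measurable drift $b(t,X_t)$.
\end{remark}

\subsection{Asymptotic expansion of the likelihood and optimality}

\begin{theorem}[LAMN property and sharpness of the range]\label{thm:lamn}
\leavevmode
\begin{enumerate}
\item Let $\theta\in(-1,1)$, $\tau_n=o(\sqrt n)$ and $\mathsf S_n:=r_n^{-1}\partial_\theta\log\Lambda_n(\theta)$. Under $\PP_\theta$, $\mathsf S_n$ converges stably to $\sqrt{L_T}H$ and, for every $U>0$,
\[
 \sup_{|u|\leq U}\Bigl|\log\frac{\Lambda_n(\theta+u/r_n)}{\Lambda_n(\theta)}-u\mathsf S_n+\frac{u^2}2L_T\Bigr|=o_\PP(1).
\]
Moreover, $r_n(\theta_n-\theta)=\mathsf S_n/L_T+o_\PP(1)$.
\item If $\limsup_n\tau_n/\sqrt n>0$, no estimator is consistent at two distinct values of $\theta$.
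\end{enumerate}
\end{theorem}

\paragraph*{Statistical implications.}
By (i), $2\log(\Lambda_n(\theta_n)/\Lambda_n(\theta))$ converges in law to a $\chi_1^2$ distribution. This gives confidence sets which require neither $I$ nor $L_T$.

Adding the expansions at $u=\pm1$ shows that $L_T$ is a limit of statistics, so that (i) is the usual LAMN property. The local asymptotic minimax theorem for such models (see \cite[Chapter~7]{hopfner}) reads as follows. For any estimators $\tilde\theta_n$ and any bounded, continuous, even loss $\ell\geq 0$ which is nondecreasing on $[0,\infty)$,
\[
 \lim_{U\to\infty}\liminf_{n\to\infty}\sup_{|u|\leq U}\EE_{\theta+u/r_n}\ell\bigl(r_n(\tilde\theta_n-\theta)-u\bigr)\geq\EE\,\ell\bigl(H/\sqrt{L_T}\bigr),
\]
with equality if $r_n(\tilde\theta_n-\theta)=\mathsf S_n/L_T+o_\PP(1)$. Thus the MLE is efficient.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotic behavior of the score}\label{sec:score}

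\subsection{Change of scale and preliminary estimates}

We fix $\theta\in(-1,1)$ and assume that $\tau_n=o(\sqrt n)$. It is enough to work along subsequences on which $\rho_n\to\rho\in[0,\infty]$.

\begin{notation}
Set $m:=1$ if $\rho<\infty$ and $m:=\lceil\rho_n\rceil$ if $\rho=\infty$. Set also
\[ h:=m/n\to0,\qquad N:=\lfloor T/h\rfloor,\qquad\sigma:=\rho_n/\sqrt m. \]
From now on, the original processes are denoted by $X^\circ,B^\circ,L^\circ$. We put $X_t:=X^\circ_{ht}/\sqrt h$, which is again a SBM, and we rescale $B$, $L$ and the data likewise. Then $Y_i=X_{i/m}+\sigma\xi_i$, a formula that we use for all $i\geq1$. We are in one of the two cases
\[
 \text{(A)}\quad m=1,\ \sigma\to\rho<\infty;\qquad\qquad\text{(B)}\quad m\to\infty,\ \sigma^2/m\to1.
\]
The \emph{cell} $[j-1,j]$ carries the $Y_i$ with $(j-1)m<i\leq jm$. Their average is $\bar Y_j$. The data generate the $\sigma$-field $\cY$. They fill the first $N$ cells, and possibly a part of the next one. Finally, $\cF_j:=\sigma(X_t,\,t\leq j;\ \xi_i,\,i\leq jm)$.
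\end{notation}

We write $\PP_x:=\PP_{\theta,x}$ and $\PP:=\PP_{\theta,0}$. Estimates are stated for $n$ large. The constants $C,c>0$ may depend on $\theta$, $q$, $T$ and the subsequence, but not on $n$ or $x$. They depend on the block length $K$ introduced below only when written $C_K$, $c_K$.

\paragraph*{The process.}
The formula for $p_\vartheta$ gives, for $\vartheta\in[-1,1]$,
\begin{equation}\label{eq:gauss}
 (1-|\vartheta|)g_t(y-x)\leq p_\vartheta(t,x,y)\leq2g_t(y-x).
\end{equation}
Under $\PP_{\vartheta,x}$, $R:=|X|$ is a reflected Brownian motion, and it determines $L$. Given $R$, the excursions starting from $0$ have independent signs with mean $\vartheta$ \cite{walsh,lejay_sbm}. Let $O_t$ be the oscillation of $R$ on $[0,t]$, which is stochastically smaller than that of a Brownian motion. Let $\Omega_t$ be the event that $R$ vanishes somewhere in $[0,t]$. We have $\sup_{s\leq t}|X_s-x|\leq2O_t$, and $|x|\leq\sup_{s\leq t}R_s\leq O_t$ on $\Omega_t$. Since $\sigma^2/m$ is bounded, we get, uniformly in $\vartheta$,
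\begin{equation}\label{eq:osc}
 \EE_{\vartheta,x}\bigl[e^{c_KO_K^2}\ind{\Omega_K}\bigr]\leq C_Ke^{-|x|},\qquad\EE_{\vartheta,x}(\bar Y_j-x)^2\leq Cj.
\end{equation}

\paragraph*{The noise.}
We use two classical facts on a location model with Fisher information $1$ \cite[Chapter~VI]{hs}.
\begin{itemize}
\item[(N1)] $\int(\sqrt{q(y-a)}-\sqrt{q(y)})^2\vd y\leq a^2/4$ for all $a\in\RR$.
\item[(N2)] Let $(d_{n,i})_i$ be finite deterministic families with $\sum_id_{n,i}^2$ bounded and $\max_i|d_{n,i}|\to0$. The laws of $(\xi_i+d_{n,i})_i$ and $(\xi_i)_i$ are mutually contiguous. Under the second one, the log-likelihood ratio is $-\sum_id_{n,i}(q'/q)(\xi_i)-\frac12\sum_id_{n,i}^2+o_\PP(1)$.
\end{itemize}
The second fact extends to random shifts.
\begin{itemize}
\item[(N3)] Let the $d_{n,i}$ be functions of $X$, with $\sum_id_{n,i}^2$ tight and $\max_i|d_{n,i}|\to0$ in probability. The laws of $(X,(\xi_i+d_{n,i})_i)$ and $(X,(\xi_i)_i)$ are mutually contiguous.
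\end{itemize}
Indeed, take events whose probability tends to $0$ under one of these laws. Outside a set of paths of arbitrarily small probability, $\sum_id_{n,i}^2$ is bounded, while $\max_i|d_{n,i}|$ and the conditional probabilities of the events given $X$ tend to $0$ uniformly. We then apply (N2) to an arbitrary sequence of such paths.

\paragraph*{Additive functionals.}
Set $\|\phi\|_*:=\|\phi\|_\infty+\int(1+|x|)|\phi(x)|\vd x$. The next lemma is a version of estimates from \cite{jacod98,lejay2019} with the uniformity that we need.

\begin{lemma}\label{lem:add}
Items (i) and (ii) hold uniformly in $\vartheta\in[-1,1]$ and $x\in\RR$.
\begin{enumerate}
\item $\EE_{\vartheta,x}|\phi(X_j)|\leq C(1+j)^{-1/2}(\|\phi\|_\infty+\|\phi\|_{L^1})$ for all integers $j\geq0$.
\item If $\mu_\vartheta(\phi)=0$, then $\sum_{j\geq0}|\EE_{\vartheta,x}\phi(X_j)|\leq C\|\phi\|_*$.
\item Let $K\geq1$ be an integer. If $\|\phi_n\|_*$ is bounded and $\mu_\theta(\phi_n)\to a$, then $\sqrt h\sum_{0\leq b<\lfloor N/K\rfloor}\phi_n(X_{bK})\to aL_T^\circ/K$ in $L^2(\PP)$.
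\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from \eqref{eq:gauss}. For (ii), note that
\[
 |p_\vartheta(j,x,y)-\mu_\vartheta(y)g_j(x)|\leq|g_j(x-y)-g_j(x)|+|g_j(|x|+|y|)-g_j(|x|)|.
\]
For $z\neq0$, $t\mapsto|g_t'(z)|$ is a unimodal probability density (that of a first passage time), bounded by $1$ on $[1,\infty)$. Hence $\sum_{j\geq1}|g_j'(z)|\leq2$, and the sum over $j\geq1$ of the right-hand side is at most $4|y|$. This gives (ii).

For (iii), let $\lambda(x):=\EE_xL_K$. This function is even and does not depend on $\theta$, so that $\mu_\theta(\lambda)=\int\lambda=K$ by the occupation formula for the Brownian motion. Also $\EE_xL_K^2\leq C_Ke^{-|x|}$. Thus $\sum_b\lambda(X_{bK})-L_{K\lfloor N/K\rfloor}$ is a sum of martingale differences, with second moment at most $C_K\sqrt N$ by (i). The function $\psi_n:=\phi_n-\mu_\theta(\phi_n)\lambda/K$ satisfies $\mu_\theta(\psi_n)=0$. Expanding the square and using (i), (ii) and the Markov property gives $\EE(\sum_b\psi_n(X_{bK}))^2=O(\sqrt N)$. To conclude, $h\sqrt N\to0$ and $\sqrt hL_{K\lfloor N/K\rfloor}\to L_T^\circ$ in $L^2$.
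\end{proof}

\subsection{The signs of the excursions}

The likelihood becomes a product once $R$ and the positions at integer times are revealed. Let $\cE_j$ be the finite set of the excursion intervals of $R$ which start from $0$ at a time in $[j-1,j)$ and contain a point $i/m$. For $\se\in\cE_j$ with $j\in\se$, set $w_\se:=\sgn X_j$. Otherwise $\se\subset(j-1,j)$, which occurs only in case (B), and we set
\[
 w_\se:=\frac{f_\se^+-f_\se^-}{f_\se^++f_\se^-}\quad\text{with}\quad f_\se^\pm:=\prod_{i/m\in\se}\frac1\sigma q\Bigl(\frac{Y_i\mp R_{i/m}}\sigma\Bigr).
\]
Define
\[
 k_\se:=\frac{w_\se}{1+\theta w_\se},\qquad s_j:=\sum_{\se\in\cE_j}k_\se,\qquad W_j(\eta):=\prod_{\se\in\cE_j}(1+\eta k_\se).
\]
The variables $s_j$ and $W_j(\eta)$ depend only on the path and the errors in the cell $[j-1,j]$.

\begin{lemma}\label{lem:exc}
Let $K\geq1$ be an integer.
\begin{enumerate}
\item On $\sigma(R;\,X_0,\dotsc,X_K;\,Y_1,\dotsc,Y_{Km})$, the density of $\PP_{\theta+\eta,x}$ with respect to $\PP_{\theta,x}$ is $\prod_{j\leq K}W_j(\eta)$.
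\item $\EE_xs_1=0$ and $\EE_xs_1^2\leq Ce^{-|x|}/(1-|\theta|)$, where $C$ does not depend on $\theta$.
\item For $p\geq2$ and $|\eta|\leq c_K$,
\[
 \EE_x\Bigl|\sum_{j\leq K}s_j\Bigr|^p\leq C_{K,p}e^{-|x|},\qquad
 \EE_x\Bigl(\prod_{j\leq K}W_j(\eta)-1-\eta\sum_{j\leq K}s_j\Bigr)^2\leq C_K\eta^4e^{-|x|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $R$, whose law does not depend on the parameter $\vartheta$. The variables attached to distinct excursions are then independent. Those preceding the first zero have a law free of $\vartheta$. If $\se$ contains an integer, its sign is revealed, and given this sign its $Y_i$'s have a law free of $\vartheta$. Otherwise, its $Y_i$'s have density $\frac{1+\vartheta}2f_\se^++\frac{1-\vartheta}2f_\se^-$. In both cases, the density relative to $\vartheta=0$ is $1+\vartheta w_\se$. This proves (i).

It also shows that, given $R$, the $k_\se$ are independent and centered. They are bounded by $(1-|\theta|)^{-1}$, and their conditional variances satisfy
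\[
 v_\se=\EE_{0,x}\Bigl[\frac{w_\se^2}{1+\theta w_\se}\Bigm|R\Bigr]\leq\frac{\EE_{0,x}[w_\se^2\mid R]}{1-|\theta|}.
\]
The squared Hellinger distance is subadditive over products. So if $\se$ contains no integer, (N1) gives
\[
 \EE_{0,x}[w_\se^2\mid R]=\frac12\int\frac{(f_\se^+-f_\se^-)^2}{f_\se^++f_\se^-}\leq\int\Bigl(\sqrt{f_\se^+}-\sqrt{f_\se^-}\Bigr)^2\leq\sum_{i/m\in\se}\frac{R_{i/m}^2}{\sigma^2}.
\]
Each $\cE_j$ has at most one other element, and $m/\sigma^2$ is bounded in case (B). Therefore
\[
 V:=\sum_{j\leq K}\sum_{\se\in\cE_j}v_\se\leq\frac{CK}{1-|\theta|}(1+O_K^2)\ind{\Omega_K},
\]
with $C$ free of $\theta$. With \eqref{eq:osc}, we obtain (ii). The first bound in (iii) follows from Rosenthal's inequality given $R$. Finally, products of the $k_\se$ over distinct sets of excursions are orthogonal given $R$. The conditional expectation of the last square in (iii) is thus
\[ \prod_\se(1+\eta^2v_\se)-1-\eta^2V\leq\eta^4V^2e^{\eta^2V}, \]
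and we use \eqref{eq:osc} again.
\end{proof}

Likelihood ratios on smaller $\sigma$-fields are obtained by conditioning. In particular,
\begin{equation}\label{eq:score}
 \Delta_n:=h^{1/4}\partial_\theta\log\Lambda_n(\theta)=h^{1/4}\sum_{j=1}^{N+1}\EE[s_j\mid\cY].
\end{equation}
The $s_j$ are martingale differences. Lemmas~\ref{lem:add}(i) and~\ref{lem:exc}(ii), applied at any $\vartheta\in(-1,1)$, give a constant $C$ free of $\vartheta$ such that
\begin{equation}\label{eq:fisher}
 \sqrt h\,\EE_{\vartheta,0}\bigl(\partial_\vartheta\log\Lambda_n(\vartheta)\bigr)^2\leq\frac{C}{1-|\vartheta|}.
\end{equation}

\subsection{Forgetting of distant positions}

We now show that exact positions far from the cell $j$ hardly change the prediction of $s_j$.

\begin{proposition}\label{prop:forget}
For $1\leq j\leq N$ and a nonempty set $A\subset\{0,\dotsc,N\}$, with $X_A:=(X_k)_{k\in A}$,
\[
 \bigl\|\EE[s_j\mid\cY,X_A]-\EE[s_j\mid\cY]\bigr\|_2\leq Cj^{-1/4}e^{-c\operatorname{dist}(j,A)}.
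\]
\end{proposition}

There is nothing to prove if $\sigma=0$, so we assume $\sigma>0$ in this subsection. We combine a local minorization, in the spirit of \cite{dfmp}, with an exchange of pieces of two paths, as in \cite{km}.

Consider a \emph{double cell} $[k-1,k+1]$. Let $\pi$ be the conditional density of $X_k$ given $X_{k-1}$, $X_{k+1}$ and the $Y_i$'s of the two cells. We compare it with a probability density $\nu$ which depends only on the data:
\[
 \nu(z):=\frac1\sigma q\Bigl(\frac{Y_k-z}\sigma\Bigr)\text{ in case (A)},\qquad\nu(z):=\ind{[\bar Y_k,\bar Y_k+1]}(z)\text{ in case (B)}.
\]
Given $\varepsilon>0$, the double cell is \emph{good} if $\int\nu\ind{\{\pi\geq\varepsilon\nu\}}\geq3/4$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
There exists $\varepsilon\in(0,1)$ such that $\PP_x([0,2]\text{ is bad})\leq1/64$ for all $x$ and all large $n$.
\end{lemma}

\begin{proof}
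Given $(X,Y)$, draw $\zeta$ with density $\nu$. Then $\PP_x([0,2]\text{ is bad})\leq4\PP_x(\pi(\zeta)<\varepsilon\nu(\zeta))$. It suffices to show that the last probability tends to $0$ along any subsequence, for any $x=x_n$ and any $\varepsilon=\varepsilon_n\to0$. Let $\beta(z):=p_\theta(1,x,z)p_\theta(1,z,X_2)\leq1$. Since $\zeta-x$ and $X_2-x$ are tight, so is $1/\beta(\zeta)$, by \eqref{eq:gauss}.

In case (A), $\pi=\beta\nu/\int\beta\nu\geq\beta\nu$, and the claim follows.

In case (B), let $\sP$ and $\sQ$ be the laws of $(X_1,X_2,(Y_i)_{i\leq2m})$ and $(\zeta,X_2,(Y_i)_{i\leq2m})$. Define $\sP^0$ and $\sQ^0$ in the same way, with each $Y_i$ replaced by $x+\sigma\xi_i$, also in $\nu$. We apply (N3) to $d_{n,i}=(X_{i/m}-x)/\sigma$. It shows that $\sQ$ is contiguous to $\sQ^0$ and that $\sP^0$ is contiguous to $\sP$.

Under $\sP^0$, the first coordinate has conditional density $\beta/\int\beta\geq\beta$ given the others, since $\int\beta=p_\theta(2,x,X_2)\leq1$. Thus $\mathrm d\sQ^0/\mathrm d\sP^0\leq1/\beta$, which is tight under $\sQ^0$ for the same reason as above. So $\sQ^0$ is contiguous to $\sP^0$, and $\sQ$ is contiguous to $\sP$. Finally,
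\[ \sP(\pi<\varepsilon_n\nu)=\EE_x\int\pi\ind{\{\pi<\varepsilon_n\nu\}}\leq\varepsilon_n, \]
whence $\sQ(\pi<\varepsilon_n\nu)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
Let $r:=\lfloor(\operatorname{dist}(j,A)-1)/2\rfloor$. As $\|s_j\|_2\leq Cj^{-1/4}$, we may assume that $r\geq1$. Call a side of $j$ \emph{active} if it contains a point of $A$. If the left side is active, we split $[j-1-2r,j-1]$ into $r$ double cells. If the right side is active, we do the same with $[j,j+2r]$. These double cells lie in $[0,N]$. Let $\mathcal K$ be the set $\{0,\dotsc,N+1\}$ with their midpoints removed. It contains $A$, $j-1$ and $j$.

\emph{Step 1: exchange.}
Let $G_k(x,y)$ be the joint density of $X_k$ (at $y$) and of the observed $Y_i$'s of the cell $k$, given $X_{k-1}=x$. Given $\cY$, the density of $(X_k)_{k\in\mathcal K}$ is proportional to a product over consecutive points of $\mathcal K$. The factor is $G_k$ for a single cell, and $G(x,y):=\int G_k(x,z)G_{k+1}(z,y)\vd z$ for a double cell $[k-1,k+1]$.

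Let $X'$ be a conditionally independent copy of $X$ given $\cY$. Consider a double cell where $X$ has endpoints $x,y$ and $X'$ has endpoints $x',y'$. We \emph{mark} it, independently of the others, with probability
\[
 \gamma:=\min\Bigl\{1,\frac{G(x,y')G(x',y)}{G(x,y)G(x',y')}\Bigr\}.
\]
In the conditional density of $(X_k,X_k')_{k\in\mathcal K}$ and of the marks, every factor is invariant under the simultaneous exchanges $x\leftrightarrow x'$ and $y\leftrightarrow y'$. The factor of a marked double cell is
\[ \min\{G(x,y)G(x',y'),\,G(x,y')G(x',y)\}, \]
which is also invariant under each exchange alone.

Let $D$ be the event that some active side has no mark. On $D^c$, exchange $X_k$ and $X'_k$ for $k=j-1$, $k=j$, and for the further $k\in\mathcal K$ on each side up to the nearer endpoint of the first marked double cell. On an inactive side, exchange all of them; recall that $X_0=X'_0$. This map keeps the marks and preserves the conditional law. It leaves $X_A$ unchanged.

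Let $\Phi$ be the difference to be estimated. Let $F:=\EE[s_j\mid\cY,X_0,\dotsc,X_{N+1}]$, which is a function of $X_{j-1}$, $X_j$ and the data. Let $F'$ be the same function of $X'$. Since $\EE[\Phi\mid\cY]=0$, we have $\EE\Phi^2=\EE[\Phi F]$ and $\EE[\Phi F']=0$. The exchange fixes $\Phi$ and changes the sign of $F-F'$. Thus $\EE\Phi^2=\EE[\Phi(F-F')\ind D]$. As $X$ and $X'$ play symmetric roles,
\begin{equation}\label{eq:exchange}
 \|\Phi\|_2\leq2\|F\ind D\|_2.
\end{equation}

\emph{Step 2: marks are frequent.}
Let $\pi'$ be defined as $\pi$, from $X'$. The Cauchy--Schwarz inequality gives $\gamma\geq(\int\sqrt{\pi\pi'})^2$. The two copies share the same $\nu$. Hence $\gamma\geq\varepsilon^2/4$ when the double cell is good for both.

Let $E$ be the event that some active side has at least $r/3$ double cells which are bad for $X$. Define $E'$ likewise from $X'$. Then
\begin{equation}\label{eq:D}
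 \PP(D\mid\cY,X,X')\leq\ind E+\ind{E'}+2(1-\varepsilon^2/4)^{r/3}.
\end{equation}
With $j_0:=\max\{0,j-1-2r\}$, Lemma~\ref{lem:good} and the Markov property yield
\[ \PP(E\mid\cF_{j_0})\leq2\cdot2^r64^{-r/3}=2^{1-r}. \]

\emph{Step 3: localization near the barrier.}
To keep the factor $j^{-1/4}$, we use the $\cY$-measurable weight $\omega:=(1+|\bar Y_j|)^{-3/2}$. By H\"older's inequality, Lemma~\ref{lem:exc}(iii) with $p=16$, and \eqref{eq:osc},
\[ \EE_x\bigl[s_1^4(1+|\bar Y_1|)^{3/2}\bigr]\leq Ce^{-|x|/4}(1+|x|)^{3/2}. \]
So $\EE[F^4/\omega]\leq\EE[s_j^4/\omega]\leq Cj^{-1/2}$ by Lemma~\ref{lem:add}(i).

Next, $1+|X_{j_0}|\leq(1+|\bar Y_j|)(1+|\bar Y_j-X_{j_0}|)$. Hence \eqref{eq:osc} gives $\EE[\omega^{4/3}\mid\cF_{j_0}]\leq Cr(1+|X_{j_0}|)^{-2}$. We apply H\"older's inequality given $\cF_{j_0}$, then Lemma~\ref{lem:add}(i) and the bound $j\leq(1+j_0)(1+2r)$. We get
\[
 \EE\omega\leq Cr^{5/4}j^{-1/2},\qquad\EE[\omega\ind E]\leq Cr^{5/4}2^{-r/4}j^{-1/2}.
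\]
Since $\omega$ is $\cY$-measurable, $\EE[\omega\ind{E'}]=\EE[\omega\ind E]$. By \eqref{eq:D}, $\EE[\omega\ind D]\leq Ce^{-cr}j^{-1/2}$. Therefore
\[ \EE[F^2\ind D]\leq\EE[F^4/\omega]^{1/2}\,\EE[\omega\ind D]^{1/2}\leq Ce^{-cr/2}j^{-1/2}, \]
and \eqref{eq:exchange} concludes the proof.
\end{proof}

\subsection{Comparison with a richer experiment}

Fix an integer $K\geq1$. Set $\bar b:=\lfloor N/K\rfloor$ and
\[ \cG_K:=\cY\vee\sigma(X_{bK},\ 0\leq b\leq\bar b). \]
For $0\leq b\leq\bar b$, the \emph{block} $\mathsf B_b$ is the set of cells $j\leq N+1$ with $bK<j\leq(b+1)K$. Its revealed endpoints are $A_b:=\{bK,(b+1)K\}$ if $b<\bar b$, and $A_{\bar b}:=\{\bar bK\}$.

By the Markov property, the blocks (path and errors) are independent given $\cG_K$. The conditional law of the block $b$ depends only on $X_{A_b}$ and on the data of that block. By Lemma~\ref{lem:exc}(i), the likelihood ratio of $\theta+\eta$ to $\theta$ on $\cG_K$ is then
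\begin{equation}\label{eq:prod}
 \prod_{b=0}^{\bar b}(1+\eta a_b+d_b),
\end{equation}
where
\[
 a_b:=\sum_{j\in\mathsf B_b}\EE[s_j\mid\cG_K],\qquad d_b:=\EE\Bigl[\prod_{j\in\mathsf B_b}W_j(\eta)\Bigm|\cG_K\Bigr]-1-\eta a_b.
\]
Both $a_b$ and $d_b$ are $\cF_{(b+1)K}$-measurable and centered given $\cF_{bK}$. For $|\eta|\leq c_K$, Lemma~\ref{lem:exc}(iii) gives
\begin{equation}\label{eq:ab}
 \EE[a_b^2+a_b^4\mid\cF_{bK}]\leq C_Ke^{-|X_{bK}|},\qquad\EE[d_b^2\mid\cF_{bK}]\leq C_K\eta^4e^{-|X_{bK}|}.
\end{equation}
The normalized score of this experiment is $\Delta_{n,K}:=h^{1/4}\sum_ba_b$. By \eqref{eq:score}, $\Delta_n=\EE[\Delta_{n,K}\mid\cY]$.

\begin{proposition}\label{prop:compare}
For all $K\geq1$, $\limsup_n\EE(\Delta_{n,K}-\Delta_n)^2\leq C/K$.
\end{proposition}

\begin{proof}
The cell $N+1$ contributes $O(h^{1/4})$ in $L^2$. The other cells contribute $h^{1/4}\Phi$, where $\Phi:=\sum_b\Phi_b$ and
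\[
 \Phi_b:=\sum_{j\in\mathsf B_b,\,j\leq N}\bigl(\EE[s_j\mid\cY,X_{A_b}]-\EE[s_j\mid\cY]\bigr).
\]
Since $\cY\vee\sigma(X_{A_b})\subset\cG_K$, the variable $\EE[\Phi\mid\cY,X_{A_b}]$ is the same sum extended to all $j\leq N$. By Proposition~\ref{prop:forget}, both sums have an $L^2$ norm at most
\[ C\sum_{j\geq1}j^{-1/4}e^{-c\operatorname{dist}(j,A_b)}\leq C(1+bK)^{-1/4}. \]
Hence
\[
 \EE\Phi^2=\sum_b\EE\bigl[\Phi_b\,\EE[\Phi\mid\cY,X_{A_b}]\bigr]\leq C\sum_{b=0}^{\bar b}(1+bK)^{-1/2}\leq C\Bigl(1+\frac{\sqrt N}K\Bigr).
\]
It remains to multiply by $\sqrt h$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The limiting coefficients}\label{sec:coef}

\subsection{The information of a block}

Let $\phi_{n,K}(x):=\EE_xa_0^2$ be the Fisher information of $(X_K,Y_1,\dotsc,Y_{Km})$ when $X_0=x$. Then $\phi_{n,K}(x)\leq C_Ke^{-|x|}$, and $\EE[a_b^2\mid\cF_{bK}]=\phi_{n,K}(X_{bK})$ for $b<\bar b$.

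\begin{lemma}\label{lem:JK}
The limit $J_K:=\lim_n\mu_\theta(\phi_{n,K})/K$ exists. It depends only on $(K,\theta,\rho,q)$ in case (A), and only on $(K,\theta)$ in case (B).
\end{lemma}

\begin{proof}
By dominated convergence, it suffices to treat $\phi_{n,K}(x)$ for a fixed $x$. Let $Q_0^n$ and $Q_1^n$ be the laws of $(X_K,Y_1,\dotsc,Y_{Km})$ for the parameters $\theta$ and $\theta+\eta$. Their Hellinger distance is $\delta_n(\eta):=\|\sqrt{1+z}-1\|_2$, with $z=\eta a_0+d_0$. We have
\[ |\sqrt{1+z}-1-z/2|\leq\min\{z^2,|z|\}\leq4\eta^2a_0^2+2|d_0|. \]
So \eqref{eq:ab} gives $|2\delta_n(\eta)/|\eta|-\sqrt{\phi_{n,K}(x)}|\leq C_K|\eta|$, uniformly in $n$. We are reduced to proving the statement for $\delta_n(\eta)$, with $\eta$ small and fixed.

\emph{Case (A).} The variable $Y_K-X_K$ is independent of the others and its law is free of the parameter, so we may drop $Y_K$. The vector $(X_1,\dotsc,X_K)$ has a density, and translations act continuously on $L^1(\RR^K)$. Hence the law of $(X_1+\sigma\xi_1,\dotsc,X_{K-1}+\sigma\xi_{K-1},X_K)$ is continuous in total variation with respect to $\sigma\in[0,\infty)$. This settles case (A).

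\emph{Case (B).} For $f\in C[0,K]$, let $\sN_n^f$ be the law of $(f(i/m)+\sigma\xi_i)_{i\leq Km}$. Let $\sN_\infty^f$ be the law on $[0,K]$ of a Brownian motion with drift $f$. Denote by $P_0$, $P_1$ the laws of $X$ on $[0,K]$ for the two parameters. Then
\[ Q_\iota^n=\int\delta_{f(K)}\otimes\sN_n^f\,P_\iota(\mathrm df),\qquad\iota=0,1, \]
and we define $Q_\iota^\infty$ by the same formula. We claim that $\delta_n(\eta)$ tends to the Hellinger distance between $Q_0^\infty$ and $Q_1^\infty$, in which $q$ does not appear.

Let $\epsilon>0$. By separability, there is a measurable map $\Pi$ from $C[0,K]$ to a finite subset $\{f_1,\dotsc,f_p\}$ with $\int\min\{1,\|f-\Pi f\|_\infty\}(P_0+P_1)(\mathrm df)\leq\epsilon$. The total variation distance between $\sN_n^f$ and $\sN_n^{\Pi f}$ is at most $C_K\|f-\Pi f\|_\infty$. This follows from (N1) for $n<\infty$, and from the Cameron--Martin formula for $n=\infty$. Replacing $\sN_n^f$ by $\sN_n^{\Pi f}$ thus changes all the Hellinger distances by at most $C_K\sqrt\epsilon$. It is enough to prove the claim after this replacement.

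The measures are now $\sum_l\alpha_{\iota,l}(y)\vd y\otimes\sN_n^{f_l}$, where $\alpha_{\iota,l}(y)\vd y:=P_\iota(f(K)\in\mathrm dy,\,\Pi f=f_l)$. Let $\lambda_{n,l}$ be the likelihood ratio of $\sN_n^{f_l}$ to $\sN_n^0$. By contiguity, the singular parts vanish in the limit. The Hellinger affinity is therefore
\[
 \int_\RR\EE_{\sN_n^0}\Bigl[\Bigl(\sum_l\alpha_{0,l}(y)\lambda_{n,l}\Bigr)^{1/2}\Bigl(\sum_l\alpha_{1,l}(y)\lambda_{n,l}\Bigr)^{1/2}\Bigr]\vd y+o(1).
\]
We have $\sigma^{-2}\sum_if_l(i/m)f_{l'}(i/m)\to\int_0^Kf_lf_{l'}$. By (N2) and the Lindeberg theorem, $(\lambda_{n,l})_l$ converges in law to $(\lambda_{\infty,l})_l$. It is uniformly integrable by contiguity. The integrand thus converges for each $y$, and it is at most $\sum_l(\alpha_{0,l}+\alpha_{1,l})(y)$. The claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:I}: existence of the limits}\label{sec:exist}

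By Lemmas~\ref{lem:add}(iii) and~\ref{lem:JK}, and since the last block is negligible,
\begin{equation}\label{eq:bracket}
 \sqrt h\sum_{b=0}^{\bar b}\EE[a_b^2\mid\cF_{bK}]\longrightarrow J_KL_T^\circ\quad\text{in }L^2.
\end{equation}
In particular $\EE\Delta_{n,K}^2\to J_K\EE L_T^\circ$. Now $\EE\Delta_{n,K}^2=\EE\Delta_n^2+\EE(\Delta_{n,K}-\Delta_n)^2$. By Proposition~\ref{prop:compare}, every limit point of $\EE\Delta_n^2$ lies within $C/K$ of $J_K\EE L_T^\circ$, for every $K$. Hence there is $J\in[0,\infty)$ such that
\begin{equation}\label{eq:J}
 \lim_{K\to\infty}J_K=J\quad\text{and}\quad\lim_{n\to\infty}\EE\Delta_n^2=J\,\EE L_T^\circ.
\end{equation}
The number $J$ depends only on $(\theta,\rho,q)$ in case (A), and only on $\theta$ in case (B). We prove that $J>0$ in Lemma~\ref{lem:lamn} below.

Take $T=1$. By scaling, $\EE\Delta_n^2=\sqrt{m/n}\,\mathcal I_n(\theta,\rho_n)$. A constant sequence $\rho_n=\rho$ shows that $I(\theta,\rho)$ exists and is the value of $J$ in case (A). If $\rho_n=0$, then $\cG_1=\cY$ and $J=J_1$, which is the stated formula for $I(\theta,0)$.

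Now let $\varrho_k\to\rho\in[0,\infty]$. Choose an increasing sequence $n_k$ with $\varrho_k/n_k\to0$ and
\[ \sqrt{1+\varrho_k}\,\bigl|\mathcal I_{n_k}(\theta,\varrho_k)/\sqrt{2n_k/\pi}-I(\theta,\varrho_k)\bigr|\to0. \]
Apply \eqref{eq:J} along $n_k$, with $\rho_{n_k}=\varrho_k$. If $\rho<\infty$, we get $I(\theta,\varrho_k)\to I(\theta,\rho)$. If $\rho=\infty$, we get that $\sqrt{\varrho_k}\,I(\theta,\varrho_k)$ tends to the value of $J$ in case (B). Up to positivity, this proves Items (i) and (ii). It also shows that, in both cases,
\begin{equation}\label{eq:rn}
 h^{1/4}r_n\longrightarrow\sqrt J.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:I}: the value at zero skewness}

Let $\theta=0$, so that $X=x+B$. By Item (ii), we may take Gaussian errors and $\rho_n=m$, that is $\sigma^2=m$. The $\sigma$-field $\cG:=\sigma(B_K;\,B_{i/m}+\sigma\xi_i,\,i\leq Km)$ of a block does not depend on $x$. With $\delta:=1/m$, the score of the block is
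\[
 a(x)=\EE\Bigl[\sum_{i\leq Km}\kappa(x+B_{(i-1)\delta},x+B_{i\delta})\Bigm|\cG\Bigr],\qquad\kappa(x,y):=\frac{\sgn(y)g_\delta(|x|+|y|)}{g_\delta(y-x)}.
\]
Let $\|\cdot\|$ be the norm of $L^2(\mathrm dx\otimes\PP)$. Then $\|a\|^2\to KJ_K$.

Decomposing a Brownian path at a first passage time gives, for $y\neq z$,
\[
 \int_0^\delta g_s(z-x)\frac{y-z}{\delta-s}g_{\delta-s}(y-z)\vd s=\sgn(y-z)g_\delta(|x-z|+|y-z|).
\]
A Brownian bridge ending at $y$ has drift $(y-z)/(\delta-s)$ at $(s,z)$. Therefore
\[
 \EE\Bigl[\int_0^\delta g_\epsilon(X_s)\vd X_s\Bigm|X_0=x,\,X_\delta=y\Bigr]=\int g_\epsilon(z)\kappa(x-z,y-z)\vd z.
\]
We sum over the grid, condition on $\cG$ and use It\^o's formula:
\[
 (g_\epsilon*a)(x)=\int_x^{x+B_K}g_\epsilon(z)\vd z-\frac12\EE\Bigl[\int_0^Kg_\epsilon'(x+B_t)\vd t\Bigm|\cG\Bigr].
\]
The squared norm of the first term is at most $\EE|B_K|\leq\sqrt K$. Let $B'$ be a conditionally independent copy of $B$ given $\cG$, and let $\Gamma_m$ be the conditional covariance of $B$. Then $B_s-B'_t$ is centered Gaussian with variance $v_m(s,t):=|t-s|+2\Gamma_m(s,t)$. The squared norm of the second term is
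\[
 -\frac14\iint_{[0,K]^2}\EE g_{2\epsilon}''(B_s-B'_t)\vd s\vd t=\frac1{2\sqrt{2\pi}}\iint_{0<s<t<K}\frac{\vd s\vd t}{(2\epsilon+v_m(s,t))^{3/2}}.
\]

The kernel $\Gamma_m$ is the Dirichlet Green function on $[0,K]$ of $-\partial_t^2$ with a potential made of masses $1/m$ at the points $i/m$. Thus $\Gamma_m(s,t)=y_m(s)y_m(K-t)/y_m(K)$ for $s\leq t$. Here $y_m$ is linear between the grid points, and $y_m(i/m)=\sinh(i\alpha)/(m\sinh\alpha)$ with $2\cosh\alpha=2+m^{-2}$. In particular $y_m(t)\geq t$ and $y_m(t)\to\sinh t$. So $v_m(s,t)\geq t-s+c_Ks(K-t)$, and the power $-3/2$ of this bound is integrable on $\{0<s<t<K\}$.

Let $\epsilon\to0$, so that $\|g_\epsilon*a-a\|\to0$, and then let $m\to\infty$. By dominated convergence, $|\sqrt{KJ_K}-\sqrt{V_K}|\leq K^{1/4}$, where
\[
 V_K:=\frac1{2\sqrt{2\pi}}\iint_{0<s<t<K}\Bigl(t-s+e^{-(t-s)}\frac{(1-e^{-2s})(1-e^{-2(K-t)})}{1-e^{-2K}}\Bigr)^{-3/2}\vd s\vd t.
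\]
The corners $\{t\leq1\}$ and $\{s\geq K-1\}$ contribute $O(1)$ as $K\to\infty$. Elsewhere, the integrand is at most $C(1+t-s)^{-3/2}$. In the variables $s/K$ and $u=t-s$, dominated convergence gives
\[ I_\infty(0)=\lim_KJ_K=\lim_K\frac{V_K}K=\frac1{2\sqrt{2\pi}}\int_0^\infty(u+e^{-u})^{-3/2}\vd u. \]
This is Item (iii).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the asymptotic results}\label{sec:proofs}

For $u$ such that $\vartheta_u:=\theta+uh^{1/4}\in[-1,1]$, set $Z_n(u):=\Lambda_n(\vartheta_u)/\Lambda_n(\theta)$. Let $Z_{n,K}(u)$ be the ratio \eqref{eq:prod} with $\eta=uh^{1/4}$, so that $Z_n(u)=\EE[Z_{n,K}(u)\mid\cY]$.

\subsection{The richer experiment}

\begin{lemma}\label{lem:clt}
For fixed $K$ and $u$,
\[ \log Z_{n,K}(u)=u\Delta_{n,K}-\frac{u^2}2J_KL_T^\circ+o_\PP(1)\quad\text{and}\quad\Delta_{n,K}\cvstable\sqrt{J_KL_T^\circ}\,H. \]
\end{lemma}

\begin{proof}
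Set $\zeta_b:=h^{1/4}a_b$. By \eqref{eq:ab} and Lemma~\ref{lem:add}(i), $\sum_b\EE(\zeta_b^4+d_b^2)=O(h\sqrt N)\to0$. Hence $\max_b|\zeta_b|$, $\sum_bd_b^2$ and the martingales $\sum_bd_b$ and $\sum_b(\zeta_b^2-\EE[\zeta_b^2\mid\cF_{bK}])$ tend to $0$ in probability. By \eqref{eq:bracket}, $\sum_b\zeta_b^2\to J_KL_T^\circ$ in probability. A Taylor expansion of the logarithm of \eqref{eq:prod} gives the first claim.

For the second, we use the product method of McLeish (see \cite[Chapter~3]{hh}). Fix $v\in\RR$ and $M>0$. Set
\[
 \Pi_b:=\prod_{l<b}\bigl(1+\mathrm iv\zeta_l\ind{\{\sum_{k<l}\zeta_k^2\leq M\}}\bigr),\qquad\Pi:=\Pi_{\bar b+1}.
\]
This is a martingale, with $|\Pi_{b+1}-\Pi_b|\leq|v|e^{v^2M/2}|\zeta_b|$. So $\Pi$ is bounded in $L^2$, uniformly in $n$.

Let $F=F_0+\int_0^\infty\varphi_t\vd B_t^\circ$, where $F_0$ is constant and $\varphi$ is bounded, predictable for $B^\circ$, and zero after a fixed time. The martingale $F_b:=\EE[F\mid\cF_{bK}]$ has conditional variances $O(h)$, uniformly. By the conditional Cauchy--Schwarz inequality and \eqref{eq:ab},
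\[
 |\EE[F\Pi]-\EE F|=\Bigl|\sum_b\EE[(\Pi_{b+1}-\Pi_b)(F_{b+1}-F_b)]\Bigr|\leq O(h^{3/4})\sum_b\EE e^{-|X_{bK}|/2}=O(h^{1/4}).
\]
Since $X^\circ$ is a strong solution, such $F$ are dense in $L^2(\sigma(X^\circ))$. Thus $\EE[F\Pi]\to\EE F$ for every $F$ in this space.

As $e^{\mathrm iy}=(1+\mathrm iy)\exp(-y^2/2+O(|y|^3))$, the difference $e^{\mathrm iv\Delta_{n,K}}-\Pi e^{-v^2J_KL_T^\circ/2}$ tends to $0$ on $\{J_KL_T^\circ<M\}$, in probability and hence in $L^1$. For any bounded $\sigma(X^\circ)$-measurable $F$ vanishing outside this event, we obtain $\EE[Fe^{\mathrm iv\Delta_{n,K}}]\to\EE[Fe^{-v^2J_KL_T^\circ/2}]$. It remains to let $M\to\infty$.
\end{proof}

By Proposition~\ref{prop:compare} and \eqref{eq:J}, letting $K\to\infty$ gives
\begin{equation}\label{eq:clt}
 \Delta_n\cvstable\sqrt{JL_T^\circ}\,H.
\end{equation}

\subsection{Tests based on local averages}

To control the likelihood on the whole of $[-1,1]$, we build tests from the averages $\bar Y_j$, as in pre-averaging methods \cite{preav}.

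\begin{lemma}\label{lem:test}
\leavevmode
\begin{enumerate}
\item There are $\cY$-measurable variables $\hat L_n$ which converge to $L_T^\circ$ in $\PP$-probability.
\item For any $\epsilon>0$, there are events $E_n\in\cY$ and constants $C,c>0$ such that $\liminf_n\PP(E_n)\geq1-\epsilon$, and $\PP_{\vartheta_u,0}(E_n)\leq Ce^{-c|u|}$ whenever $\vartheta_u\in[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_1(y):=\sin(\pi y/M)\ind{\{|y|\leq M\}}$ and $f_2:=|f_1|$, with $M\geq1$ to be chosen. Put $\phi_{l,\vartheta}(x):=\EE_{\vartheta,x}f_l(\bar Y_1)$ and $\psi_l(\vartheta):=\mu_\vartheta(\phi_{l,\vartheta})$.

\emph{Step 1: the means.}
Couple two SBMs with parameters $\vartheta$ and $\vartheta'$ so that they share $R$, and each sign differs with probability $|\vartheta-\vartheta'|/2$. As $f_l$ is $\pi$-Lipschitz,
\[
 |\phi_{l,\vartheta}(x)-\phi_{l,\vartheta'}(x)|\leq\pi|\vartheta-\vartheta'|\,\EE_x[O_1\ind{\Omega_1}]\leq C|\vartheta-\vartheta'|e^{-|x|}.
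\]
For $\vartheta=0$, the law of $\bar Y_1-x$ does not depend on $x$. Since $f_l$ has total variation $4$, \eqref{eq:osc} gives $\int|\phi_{l,0}-f_l|\leq C$. These constants do not depend on $M$. It follows that $\psi_1(\vartheta)-4M\vartheta/\pi$ and $\psi_2(\vartheta)-4M/\pi$ are bounded and Lipschitz on $[-1,1]$, uniformly in $M$ and $n$. We fix $M$ so large that $\psi_2\geq1$ and that $\chi:=\psi_1/\psi_2$ satisfies
\begin{equation}\label{eq:chi}
 |\chi|\leq2,\qquad|\chi(\vartheta)-\chi(\vartheta')|\geq|\vartheta-\vartheta'|/2.
\end{equation}
The same two observations show that $\|\phi_{l,\vartheta}\|_*$ is bounded, uniformly in $\vartheta$ and $n$.

Let $D_n:=\sum_{j\leq N}f_2(\bar Y_j)$. The martingale $D_n-\sum_{j<N}\phi_{2,\theta}(X_j)$ has variance $O(\sqrt N)$. By Lemma~\ref{lem:add}(iii), $\hat L_n:=\sqrt hD_n/\psi_2(\theta)$ satisfies (i).

\emph{Step 2: the deviations.}
Let $\Sigma_k(\vartheta):=\sum_{j\leq k}(f_1-\chi(\vartheta)f_2)(\bar Y_j)$. We work under $\PP_{\vartheta,x}$, with constants free of $\vartheta$ and $x$. The $j$-th term is bounded by $3$ and has an $L^1$ norm at most $Cj^{-1/2}$. By the choice of $\chi$ and Lemma~\ref{lem:add}(ii), $|\EE_{\vartheta,x}[\Sigma_N\mid\cF_k]-\Sigma_k|\leq C$ for $k\leq N$. Expanding the square gives $\EE_{\vartheta,x}\Sigma_N^2\leq C\sqrt N$. Doob's inequality then provides $C_0$ such that
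\[ \PP_{\vartheta,x}\Bigl(\max_{k\leq N}|\Sigma_k|\geq C_0N^{1/4}\Bigr)\leq\frac12. \]
We apply the strong Markov property at the successive times at which $\Sigma$ has moved by $C_0N^{1/4}$. The level $l(C_0N^{1/4}+3)$ is thus reached with probability at most $2^{-l}$. Hence
\begin{equation}\label{eq:dev}
 \PP_{\vartheta,0}\bigl(|\Sigma_N(\vartheta)|\geq vh^{-1/4}\bigr)\leq2e^{-cv}\quad\text{for all }v\geq0.
\end{equation}

\emph{Step 3: the events.}
Set $E_n:=\{|\Sigma_N(\theta)|\leq vh^{-1/4},\ D_n\geq h^{-1/2}/v\}$. Since $L_T^\circ>0$ a.s., (i) and \eqref{eq:dev} give $\liminf_n\PP(E_n)\geq1-\epsilon$ for $v$ large. By \eqref{eq:chi}, we have $|\Sigma_N(\vartheta_u)|\geq(|u|/(2v)-v)h^{-1/4}$ on $E_n$. We conclude with \eqref{eq:dev} at $\vartheta=\vartheta_u$.
\end{proof}

\subsection{The likelihood of the data}

\begin{lemma}\label{lem:lamn}
We have $J>0$ and, for every $U>0$,
\[ \sup_{|u|\leq U}\Bigl|\log Z_n(u)-u\Delta_n+\frac{u^2}2JL_T^\circ\Bigr|=o_\PP(1). \]
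\end{lemma}

\begin{proof}
Fix $u$ and let $\tilde Z_n:=\exp(u\Delta_n-u^2J\hat L_n/2)$, which is $\cY$-measurable. By Lemma~\ref{lem:clt}, Proposition~\ref{prop:compare} and \eqref{eq:J}, we may let $K_n\to\infty$ so slowly that $Z_n^*:=Z_{n,K_n}(u)$ satisfies $\log Z_n^*-\log\tilde Z_n=o_\PP(1)$. By \eqref{eq:clt}, $Z_n^*$ converges in law to a variable with mean $1$. As $\EE Z_n^*=1$, this sequence is uniformly integrable. Since $Z_n(u)=\EE[Z_n^*\mid\cY]$, we have for any $M>0$
\[
 \limsup_n\EE|Z_n(u)-\tilde Z_n\wedge M|\leq\limsup_n\EE|Z_n^*-\tilde Z_n\wedge M|\leq\sup_n\EE(Z_n^*-M)^+.
\]
The right-hand side tends to $0$ as $M\to\infty$, and $\log\tilde Z_n$ is tight. This proves the expansion for a fixed $u$.

By \eqref{eq:fisher}, $\EE\int_{-U}^U(\partial_u\sqrt{Z_n(u)})^2\vd u$ is bounded. The $1/2$-H\"older norm of $\sqrt{Z_n}$ on $[-U,U]$ is therefore tight. The function $\exp(u\Delta_n/2-u^2JL_T^\circ/4)$ has a tight Lipschitz norm there, and is bounded below in probability. So the expansion is uniform on $[-U,U]$.

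If $J=0$, then $Z_n(u)\to1$ in probability, hence in $L^1$, for every $u$. Thus $\PP_{\vartheta_u,0}(E_n)-\PP(E_n)\to0$. For $u$ large, this contradicts Lemma~\ref{lem:test}(ii) with $\epsilon=1/2$.
\end{proof}

The proof of Proposition~\ref{prop:I} is now complete.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:lamn}}

We follow the scheme of Ibragimov and Has'minskii \cite{ih}, and first show that $\hat u_n:=h^{-1/4}(\theta_n-\theta)$ is tight. Let $E_n$ be given by Lemma~\ref{lem:test}(ii). By the Cauchy--Schwarz inequality and \eqref{eq:fisher}, for $|\vartheta_u|<1$,
\[
 \EE\bigl[\ind{E_n}|Z_n'(u)|\bigr]=h^{1/4}\EE_{\vartheta_u,0}\bigl[\ind{E_n}|(\log\Lambda_n)'(\vartheta_u)|\bigr]\leq\frac{Ce^{-c|u|}}{\sqrt{1-|\vartheta_u|}}.
\]
The supremum of $Z_n$ over the admissible $|u|\geq U$ is at most $Z_n(U)+Z_n(-U)+\int_{|u|\geq U}|Z_n'(u)|\vd u$. We split the integral according to whether $|\vartheta_u-\theta|\leq(1-|\theta|)/2$ or not:
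\[
 \EE\Bigl[\ind{E_n}\sup_{|u|\geq U}Z_n(u)\Bigr]\leq Ce^{-cU}+Ch^{-1/4}e^{-ch^{-1/4}}\int_{-1}^1\frac{\vd\vartheta}{\sqrt{1-|\vartheta|}}.
\]
Since $Z_n(\hat u_n)\geq1$, Markov's inequality gives $\limsup_n\PP(|\hat u_n|\geq U)\leq\epsilon+Ce^{-cU}$. So $\hat u_n$ is tight.

The variable $u_n^*:=\Delta_n/(JL_T^\circ)$ is also tight. By Lemma~\ref{lem:lamn},
\[
 0\leq\log Z_n(\hat u_n)-\log Z_n(u_n^*)=-\frac12JL_T^\circ(\hat u_n-u_n^*)^2+o_\PP(1).
\]
Hence $\hat u_n=u_n^*+o_\PP(1)$. Together with \eqref{eq:rn}, \eqref{eq:clt} and Lemma~\ref{lem:lamn}, this proves Theorem~\ref{thm:lamn}(i) along our subsequence. The limits do not depend on the subsequence, so the statement holds for the whole sequence. As $L_T^\circ$ is $\sigma(X^\circ)$-measurable, $\mathsf S_n/L_T^\circ$ converges stably to $H/\sqrt{L_T^\circ}$. This is Theorem~\ref{thm:main}, whose two particular cases follow from Proposition~\ref{prop:I}.

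Finally, assume that $\tau_n\geq c\sqrt n$ along a subsequence. The shifts $d_{n,i}=X^\circ_{i/n}/\tau_n$, $i\leq nT$, satisfy the conditions of (N3). For every value of the parameter, the law of the data and that of $(\tau_n\xi_i)_{i\leq nT}$ are then mutually contiguous. So are the laws of the data for any two values of the parameter. An estimator cannot be consistent at both, which proves Theorem~\ref{thm:lamn}(ii). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{am}
A.~Anagnostakis and S.~Mazzonetto.
\newblock Sticky-threshold diffusions, local time approximation and parameter estimation, 2024.
\newblock Preprint.

\bibitem{brr}
P.~J. Bickel, Y.~Ritov, and T.~Ryd\'en.
\newblock Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models.
\newblock {\em Ann. Statist.}, 26(4):1614--1635, 1998.

\bibitem{br}
J.~Brutsche and A.~Rohde.
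\newblock The level of self-organized criticality in oscillating Brownian motion: $n$-consistency and stable Poisson-type convergence of the MLE, 2025.
\newblock arXiv:2503.07022.

\bibitem{dfmp}
R.~Douc, G.~Fort, \'E.~Moulines, and P.~Priouret.
\newblock Forgetting the initial distribution for hidden Markov models.
\newblock {\em Stochastic Process. Appl.}, 119(4):1235--1256, 2009.

\bibitem{dmr}
R.~Douc, \'E.~Moulines, and T.~Ryd\'en.
\newblock Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime.
\newblock {\em Ann. Statist.}, 32(5):2254--2304, 2004.

\bibitem{gj}
A.~Gloter and J.~Jacod.
\newblock Diffusions with measurement errors. I. Local asymptotic normality.
\newblock {\em ESAIM Probab. Stat.}, 5:225--242, 2001.

\bibitem{hs}
J.~H\'ajek and Z.~\v{S}id\'ak.
\newblock {\em Theory of Rank Tests}.
\newblock Academic Press, 1967.

\bibitem{hh}
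P.~Hall and C.~C. Heyde.
\newblock {\em Martingale Limit Theory and Its Application}.
\newblock Academic Press, 1980.

\bibitem{harrison}
J.~M. Harrison and L.~A. Shepp.
\newblock On skew Brownian motion.
\newblock {\em Ann. Probab.}, 9(2):309--313, 1981.

\bibitem{hopfner}
R.~H\"opfner.
\newblock {\em Asymptotic Statistics, with a View to Stochastic Processes}.
\newblock De Gruyter, 2014.

\bibitem{ih}
I.~A. Ibragimov and R.~Z. Has'minskii.
\newblock {\em Statistical Estimation: Asymptotic Theory}.
\newblock Springer, 1981.

\bibitem{jacod98}
J.~Jacod.
\newblock Rates of convergence to the local time of a diffusion.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 34(4):505--544, 1998.

\bibitem{preav}
J.~Jacod, Y.~Li, P.~A. Mykland, M.~Podolskij, and M.~Vetter.
\newblock Microstructure noise in the continuous case: the pre-averaging approach.
\newblock {\em Stochastic Process. Appl.}, 119(7):2249--2276, 2009.

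\bibitem{km}
S.~Karlin and J.~McGregor.
\newblock Coincidence probabilities.
\newblock {\em Pacific J. Math.}, 9:1141--1164, 1959.

\bibitem{ly}
L.~Le~Cam and G.~L. Yang.
\newblock On the preservation of local asymptotic normality under information loss.
\newblock {\em Ann. Statist.}, 16(2):483--520, 1988.

\bibitem{lejay_sbm}
A.~Lejay.
\newblock On the constructions of the skew Brownian motion.
\newblock {\em Probab. Surv.}, 3:413--466, 2006.

\bibitem{lm}
A.~Lejay and S.~Mazzonetto.
\newblock Maximum likelihood estimator for skew Brownian motion: the convergence rate, 2023.
\newblock arXiv:2302.02954.

\bibitem{lejay2014}
A.~Lejay, E.~Mordecki, and S.~Torres.
\newblock Is a Brownian motion skew?
\newblock {\em Scand. J. Stat.}, 41(2):346--364, 2014.

\bibitem{lejay2019}
A.~Lejay, E.~Mordecki, and S.~Torres.
\newblock Two consistent estimators for the skew Brownian motion.
\newblock {\em ESAIM Probab. Stat.}, 23:567--583, 2019.

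\bibitem{mazzonetto}
S.~Mazzonetto.
\newblock Rates of convergence to the local time of oscillating and skew Brownian motions, 2019.
\newblock Preprint.

\bibitem{walsh}
J.~B. Walsh.
\newblock A diffusion with a discontinuous local time.
\newblock In {\em Temps locaux}, Ast\'erisque 52--53, pages 37--45. Soci\'et\'e Math\'ematique de France, 1978.

\end{thebibliography}

\end{document}
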